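\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ran}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\xls}{x_{\mathrm{LS}}}
\newcommand{\br}{b_{\mathcal{R}}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\rms}[1]{\left\|#1\right\|_{L^2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{An Asymptotically Sharp Error Bound for the Randomized\\ Double Block Kaczmarz Method with Arbitrary Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized double block Kaczmarz method of Needell, Zhao and Zouzias solves least squares problems by alternating projections along blocks of columns and blocks of rows. Their mean square error bound has the prefactor $p\beta/\alpha$, where $p$ is the number of row blocks and $\alpha,\beta$ are the lower and upper row paving bounds. We determine how far this prefactor can be reduced when the blocks are drawn independently and uniformly. If any one of $p$, $\beta/\alpha$, the rank, or the number of iterations is at most $N$, then it can be replaced by $(\pi^{-2}+o(1))(\ln\ln N)^2$, with the time dependence that the method has on an identity matrix. In particular, no lower paving bound is needed. We then construct examples showing that this is optimal as $N\to\infty$, including the constant $\pi^{-2}$. They are consistent systems whose nonzero singular values all equal one. On them the error grows, with probability tending to one, to $(1/\pi-o(1))\ln\ln N$ times its initial value.
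\end{abstract}

\section{Introduction}

The Kaczmarz method solves a linear system $Ax=b$ by projecting the current estimate onto the solution set of one equation at a time. On a consistent system its error never increases, and Strohmer and Vershynin \cite{SV09} proved that a random choice of equations gives linear convergence in mean square. On an inconsistent system the iterates do not settle down, and the method has to be modified.

Throughout, $A$ is a nonzero real $n\times d$ matrix of any rank, and $\sigma$ is its smallest nonzero singular value. We write $\xls=A^\dagger b$ for the least squares solution of minimal norm, and $\br=A\xls$ for the projection of $b$ onto the range $\ran(A)$. The norm $\norm{\cdot}$ is Euclidean or spectral, $C$ denotes absolute constants, and arithmetic is exact.

\subsection{Randomized Extended Kaczmarz}

The randomized extended Kaczmarz (REK) method of Zouzias and Freris \cite{ZF13} runs two sequences of projections together. The first uses random columns to drive a vector $z_k$ to $b-\br$. The second applies a Kaczmarz step to the system $Ax=b-z_k$. The iterates converge to $\xls$. The second sequence pursues a moving target, however, so the error need not decrease at every step.

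\subsection{The double block Kaczmarz method}

Needell, Zhao and Zouzias \cite{NZZ15} use blocks in both sequences. As in \cite{NT14}, the blocks are described by pavings.

\begin{definition}[Paving]
A $(p,\alpha,\beta)$ \emph{row paving} of $A$ is a partition of its rows into $p$ blocks $A_\upsilon$ such that $\alpha I\preceq A_\upsilon A_\upsilon^*\preceq\beta I$ for every block. A \emph{column paving} of $A$ is a row paving of $A^*$. We allow $\alpha=0$, with $\beta/\alpha=\infty$, so every partition is a paving.
\end{definition}

Fix a $(p,\alpha,\beta)$ row paving and a $(\bar p,\bar\alpha,\bar\beta)$ column paving. The method starts from $x_0=0$ and $z_0=b$. At step $k$ it draws a column block $\tau_k$ and a row block $\upsilon_k$, and sets
\begin{equation}\label{eq:alg}
z_k=z_{k-1}-A_{\tau_k}A_{\tau_k}^\dagger z_{k-1},\qquad
x_k=x_{k-1}+A_{\upsilon_k}^\dagger\bigl((b-z_k)_{\upsilon_k}-A_{\upsilon_k}x_{k-1}\bigr).
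\end{equation}
All draws are uniform and mutually independent, except in Proposition~\ref{prop:cyclic}. Put
\[
\mu=\frac{\sigma^2}{p\beta},\qquad \bar\mu=\frac{\sigma^2}{\bar p\bar\beta},\qquad
\gamma=1-\mu,\qquad \bar\gamma=1-\bar\mu,\qquad \rho=\max\{\gamma,\bar\gamma\}.
\]
In this notation, Theorem~1 of \cite{NZZ15} states that
\begin{equation}\label{eq:NZZ}
\EE\norm{x_T-\xls}^2\le\gamma^T\norm{\xls}^2+\frac{p\beta}{\alpha}\bigl(\gamma^{\lfloor T/2\rfloor}+\bar\gamma^{\lfloor T/2\rfloor}\bigr)\frac{\norm{\br}^2}{\sigma^2}.
\end{equation}
This allows a very large transient error when a row block is nearly singular, and it gives no information when a row block is singular.

\subsection{Contribution}

The identity matrix sets a first limit on improvements of \eqref{eq:NZZ}. Take $A=I_p$ with blocks of size one, so that $\rho=1-1/p$. The $i$th coordinate of the error is unchanged until column $i$ and then row $i$ have been drawn, and it is zero afterwards. It therefore survives $T$ steps with probability
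\[
\rho^T+\sum_{j=1}^T\rho^{j-1}(1-\rho)\rho^{T-j+1}=\bigl(1+(1-\rho)T\bigr)\rho^T .
\]
So the natural problem is to find the smallest $K$ in the inequality
\begin{equation}\label{eq:K}
\EE\norm{x_T-\xls}^2\le K\,\bigl(1+(1-\rho)T\bigr)\rho^T\,\frac{\norm{\br}^2}{\sigma^2}.
\end{equation}
The one-step recursion that Du \cite{Du19} used for REK gives $K=3\beta/\alpha$ when it is applied to blocks (see Section~\ref{sec:compare}).

We show that the smallest $K$ that is valid for all problems with $\beta/\alpha\le N$ is
\[
K=\Bigl(\frac{1}{\pi^2}+o(1)\Bigr)(\ln\ln N)^2,\qquad N\to\infty .
\]
The answer is the same if the restriction is instead $p\le N$, or $\rank A\le N$, or $T\le N$. The prefactor can thus be reduced doubly exponentially, but it cannot be made an absolute constant.

The examples behind the lower bound are consistent and have condition number one. The growth of the error comes entirely from the interaction of the two sequences in \eqref{eq:alg}. When both act on many time scales, their interaction applies a triangular truncation to a matrix. This accounts for the second logarithm and for the constant $1/\pi$.

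\subsection{Organization}

Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:realize} explains how to obtain matrices whose blocks span prescribed subspaces, and Section~\ref{sec:lower} uses this to build the matching examples. Section~\ref{sec:summary} collects the consequences, and Section~\ref{sec:related} discusses earlier work and the limits of our results. One auxiliary lemma is proved in the appendix.

\section{An Error Bound for Arbitrary Partitions}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $N\ge16$ and $\Lambda=\ln\ln N$. Run \eqref{eq:alg} for $T\ge 1$ steps with any $A$, any $b$ and any row and column pavings. If
\[
\min\{p,\ \beta/\alpha,\ \rank A,\ T\}\le N,
\]
then \eqref{eq:K} holds with $K=\bigl(\Lambda/\pi+C\sqrt\Lambda\bigr)^2$.
\end{theorem}

\subsection{Analysis of the error}

Let $P_k=A_{\tau_k}A_{\tau_k}^\dagger$ and $Q_k=A_{\upsilon_k}^\dagger A_{\upsilon_k}$. We regard these orthogonal projections as operators on $\ran(A)$ and $\ran(A^*)$, with means $P=\EE P_k$ and $Q=\EE Q_k$. Averaging $\alpha Q_k\preceq A_{\upsilon_k}^*A_{\upsilon_k}\preceq\beta Q_k$, and its analogue for columns, gives
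\begin{equation}\label{eq:means}
\mu I\preceq Q\preceq I,\qquad \bar\mu I\preceq P\preceq I,\qquad p\alpha\,Q\preceq A^*A .
\end{equation}
Write $\Pi_{k,j}=(I-Q_k)\cdots(I-Q_j)$, with $\Pi_{k,k+1}=I$, and $\rms{v}=(\EE\norm v^2)^{1/2}$. If $v\in\ran(A^*)$ is independent of $Q_j,\dots,Q_k$, then \eqref{eq:means} gives
\begin{equation}\label{eq:contract}
\rms{\Pi_{k,j}v}\le\gamma^{(k-j+1)/2}\rms v .
\end{equation}

Define $r_k=z_k-(b-\br)$, $f_k=A^\dagger r_k$ and $e_k=\xls-x_k$. Then $r_0=\br$ and $r_k=(I-P_k)r_{k-1}$, so $r_k\in\ran(A)$ and $b-z_k=A(\xls-f_k)$. The row step in \eqref{eq:alg} becomes
\begin{equation}\label{eq:track}
e_k=(I-Q_k)e_{k-1}+Q_kf_k,\qquad e_0=f_0 ,
\end{equation}
where $f_0=\xls$. For any sequence $(f_k)$, the solution of \eqref{eq:track} is
\begin{equation}\label{eq:unroll}
e_k=f_k+\sum_{j=1}^k\Pi_{k,j}(f_{j-1}-f_j).
\end{equation}

For the rest of this subsection we rescale $A$ and $b$ so that $\sigma=1$, that is, $\|A^\dagger\|=1$. We first study \eqref{eq:unroll} with the column projections replaced by their mean. Fix a unit vector $\xi\in\ran(A)$ and let
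\[
\delta_j=A^\dagger P(I-P)^{j-1}\xi,\qquad j\ge1 .
\]
For $\lambda\in[0,1]$ and $a\ge0$ we have the scalar inequalities
\begin{equation}\label{eq:scalar}
\lambda(1-\lambda)^a\le\frac1{1+a},\qquad
\sum_{j\ge1}j\lambda^2(1-\lambda)^{2j-2}\le1,\qquad
\sum_{j\ge1}\lambda(1-\lambda)^{j-1}\le 1 .
\end{equation}
Applied to the eigenvalues of $P$, they show that for every index set $\cJ$,
\begin{equation}\label{eq:delta}
\norm{\delta_j}\le\frac1j,\qquad \sum_{j\ge1}j\norm{\delta_j}^2\le1,\qquad \Bigl\|\sum_{j\in\cJ}\delta_j\Bigr\|\le1 .
\end{equation}

Our first lemma separates the mean of the sum in \eqref{eq:unroll} from its fluctuations.

\begin{lemma}\label{lem:split}
Let $\cJ\subset\{1,\dots,s\}$ and $y_k=\sum_{j\in\cJ,\,j\le k}(I-Q)^{k-j}\delta_j$ for $k\ge1$. Then $\norm{y_k}\le2$ and
\begin{equation}\label{eq:split}
\sum_{j\in\cJ}\Pi_{s,j}\delta_j=(I-Q)y_s+\sum_{k=1}^s\Pi_{s,k+1}(Q-Q_k)y_k .
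\end{equation}
The $s+1$ terms on the right are orthogonal in $L^2$. They remain so after multiplication on the left by $\Pi_{s',s+1}$, for any $s'\ge s$.
\end{lemma}

\begin{proof}
For $q\in[0,1]$ and $j\le k$, use the first inequality in \eqref{eq:scalar} with $\lambda=1-(1-q)^j$ and $a=k/j-1$. It gives $\|(I-Q)^{k-j}-(I-Q)^k\|\le j/k$. Hence by \eqref{eq:delta},
\[
\norm{y_k}\le\Bigl\|(I-Q)^k\sum_{j\in\cJ,\,j\le k}\delta_j\Bigr\|+\sum_{j\le k}\frac jk\cdot\frac1j\le2 .
\]
Identity \eqref{eq:split} follows by induction on $s$ from $y_s=(I-Q)y_{s-1}+1_{\cJ}(s)\delta_s$. The term with index $k$ has mean zero over $Q_k$, whereas the first term and the terms with larger index do not involve $Q_k$. This proves both orthogonality statements.
\end{proof}

The term with index $k$ has mean square at most $\EE\norm{(Q-Q_k)y_k}^2=\ip{Q(I-Q)y_k}{y_k}$. The next lemma bounds the sum of these variances in terms of the number of time scales in $\cJ$.

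\begin{lemma}\label{lem:trunc}
Suppose that $\cJ$ is contained in $L$ consecutive dyadic intervals $[2^m,2^{m+1})$. Then
\[
\sum_{k\ge1}\ip{Q(I-Q)y_k}{y_k}\le\frac12\Bigl(\frac{\ln L}{\pi}+6\Bigr)^2 .
\]
\end{lemma}

\begin{proof}
Fix an orthonormal eigenbasis of $Q$. Let $u$ be a member of it, with eigenvalue $q\in(0,1]$. Put $c_j=1_{\cJ}(j)\ip u{\delta_j}$ and $\nu_u^2=\sum_jjc_j^2$. For $j\ge0$ define $\phi_j\in\ell_2$ by
\[
\phi_j(k)=\sqrt{q(2-q)}\,(1-q)^{k-j}\,1_{k\ge j},\qquad\text{so that}\qquad\ip{\phi_i}{\phi_j}=(1-q)^{|i-j|}.
\]
The contribution of $u$ to the sum is
\begin{equation}\label{eq:half}
q(1-q)\sum_k\ip u{y_k}^2=\frac{1-q}{2-q}\Bigl\|\sum_jc_j\phi_j\Bigr\|^2\le\frac12\Bigl\|\sum_jc_j\phi_j\Bigr\|^2 .
\end{equation}
Let $\ell(u)$ be the integer for which $t_u=2^{\ell(u)+1}$ lies in $(1/q,2/q]$. Since $\norm{\phi_j-\phi_0}^2\le2qj$, the Cauchy--Schwarz inequality gives
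\[
\Bigl\|\sum_{j<t_u}c_j(\phi_j-\phi_0)\Bigr\|\le\sqrt{2qt_u}\,\nu_u\le2\nu_u .
\]
The Gram matrix of the $\phi_j$ has row sums at most $2/q$, so
\[
\Bigl\|\sum_{j\ge t_u}c_j\phi_j\Bigr\|^2\le\frac2q\sum_{j\ge t_u}c_j^2\le2\nu_u^2 .
\]
Therefore $\|\sum_jc_j\phi_j\|\le|\sum_{j<t_u}c_j|+4\nu_u$. Also $\sum_u\nu_u^2\le1$ by \eqref{eq:delta}. By \eqref{eq:half} and Minkowski's inequality, the sum in the lemma is at most $\frac12(\norm g+4)^2$, where
\[
g=\sum_{m\le\ell}E_\ell A^\dagger W_m\xi,\qquad W_m=\sum_{j\in\cJ\cap[2^m,2^{m+1})}P(I-P)^{j-1},
\]
and $E_\ell$ projects onto the span of the $u$ with $\ell(u)=\ell$.

It remains to bound the triangular sum $g$. Shift both indices so that $W_m=0$ unless $1\le m\le L$. Discard the $E_\ell$ with $\ell<1$ and merge those with $\ell\ge L$ into $E_L$. This leaves $g$ unchanged. Let $a_j=4^{-j}\binom{2j}j$ be the Taylor coefficients of $(1-z)^{-1/2}$, and let $F(z)=(\sum_{j<L}a_jz^j)^2$ be Landau's kernel \cite{Lan13}. The coefficients of $1,z,\dots,z^{L-1}$ in $F$ all equal one. Integrating over the unit circle with normalized arc length, we get
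\[
g=\int F(z)\Bigl(\sum_{\ell=1}^Lz^{-\ell}E_\ell\Bigr)A^\dagger\Bigl(\sum_{m=1}^Lz^mW_m\Bigr)\xi .
\]
The three operators here are contractions. For the last one, this is because the $W_m$ are nonnegative functions of $P$ whose sum is at most $I$. Since $a_j^2\le1/(\pi j)$ for $j\ge 1$,
\[
\norm g\le\int|F|=\sum_{j<L}a_j^2\le\frac{\ln L}\pi+2.\qedhere
\]
\end{proof}

The following estimate will limit the number of time scales that matter. Its proof uses known arguments and is given in the appendix.

\begin{lemma}\label{lem:forget}
For fixed $y\in\ran(A^*)$ and $1\le k\le s$,
\[
\EE\norm{\Pi_{s,k+1}Q_ky}^2\le\frac{\min\{p,\rank A\}}{s-k+1}\norm y^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:impulse}
Under the hypothesis of Theorem~\ref{thm:upper}, for $0\le t\le T$,
\[
\Bigl\|\sum_{j=1}^t\Pi_{t,j}\delta_j\Bigr\|_{L^2}\le\Gamma\rho^{t/2},\qquad\text{where }\ \Gamma=\frac{\Lambda}{\pi\sqrt2}+C\sqrt\Lambda .
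\]
\end{lemma}

\begin{proof}
Note that $\Lambda\ge1$. Set
\[
\varepsilon=\frac1{2\sqrt\Lambda},\qquad s=\min\{t,\lfloor\varepsilon/\mu\rfloor\},\qquad s_0=\lfloor s/(2N)\rfloor .
\]
We split the indices at $s_0$ and $s$. The first two parts are estimated at time $s$ and then carried forward to time $t$.

\emph{Early indices.} We claim that $\|\sum_{j\le s_0}\Pi_{s,j}\delta_j\|_{L^2}\le3$. We may assume $s_0\ge1$, which rules out the case $T\le N$.

Suppose that $\min\{p,\rank A\}\le N$. Apply Lemma~\ref{lem:split} at time $s_0$ with $\cJ=\{1,\dots,s_0\}$, and multiply by $\Pi_{s,s_0+1}$. Conditionally on $\Pi_{s,k+1}$, the variance of $\Pi_{s,k+1}Q_ky_k$ is at most its second moment. So Lemma~\ref{lem:forget} bounds the mean square of the sum by
\[
4+\sum_{k\le s_0}\frac{4N}{s-k+1}\le4+\frac{8Ns_0}s\le8 .
\]

Suppose instead that $\beta/\alpha\le N$. Let $\tilde e_k$ solve \eqref{eq:track} with input $\tilde f_k=A^\dagger(I-P)^k\xi$. The two terms in \eqref{eq:track} are orthogonal, and $\ip{Q\tilde f_k}{\tilde f_k}\le1/(p\alpha)\le\mu N$ by \eqref{eq:means}. Hence $\EE\|\tilde e_{s_0}\|^2\le1+s_0\mu N\le2$. By \eqref{eq:unroll} the sum equals $\Pi_{s,s_0+1}(\tilde e_{s_0}-\tilde f_{s_0})$, and the claim follows.

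\emph{Middle indices.} The integers in $(s_0,s]$ lie in $L\le\log_2N+3$ consecutive dyadic intervals, and $\ln L\le\Lambda+1$. Lemmas~\ref{lem:split} and~\ref{lem:trunc} give
\[
\Bigl\|\sum_{s_0<j\le s}\Pi_{s,j}\delta_j\Bigr\|_{L^2}\le2+\frac1{\sqrt2}\Bigl(\frac\Lambda\pi+7\Bigr)\le\frac\Lambda{\pi\sqrt2}+7 .
\]

\emph{Late indices.} If $s<j\le t$, then $j>\varepsilon/\mu$. The first inequality in \eqref{eq:scalar}, with $a=(j-1)/4$, gives $\norm{\delta_j}\le(4/j)\bar\gamma^{3(j-1)/4}$. By \eqref{eq:contract},
\[
\Bigl\|\sum_{s<j\le t}\Pi_{t,j}\delta_j\Bigr\|_{L^2}\le\frac{4\mu}\varepsilon\sum_{j=1}^t\gamma^{(t-j+1)/2}\,\bar\gamma^{3(j-1)/4}.
\]
If $\bar\mu\ge\mu/2$, the $j$th summand is at most $\rho^{t/2}\bar\gamma^{(j-1)/4}$, and $\sum_{i\ge0}\bar\gamma^{i/4}\le4/\bar\mu\le8/\mu$. If $\bar\mu<\mu/2$, then $\gamma\le\rho^2$. The $j$th summand is then at most $\rho^{t/2}\gamma^{(t-j+1)/4}$, and $\sum_{i\ge0}\gamma^{i/4}\le4/\mu$. In both cases the late indices contribute at most $32\rho^{t/2}/\varepsilon$.

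Finally, $\gamma^s\ge1-\mu s\ge1-\varepsilon$, so $\gamma^{t-s}\le\rho^t/(1-\varepsilon)$. Apply $\Pi_{t,s+1}$ and \eqref{eq:contract} to the early and middle parts. The whole sum has $L^2$ norm at most
\[
\Bigl[\frac1{\sqrt{1-\varepsilon}}\Bigl(\frac\Lambda{\pi\sqrt2}+10\Bigr)+\frac{32}\varepsilon\Bigr]\rho^{t/2}\le\Gamma\rho^{t/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We now restore the randomness of the columns. Let $\xi_0=\br$ and $\xi_i=(P-P_i)r_{i-1}$ for $i\ge1$, so that $r_k=\sum_{i\le k}(I-P)^{k-i}\xi_i$. Substituting into \eqref{eq:unroll} gives $e_T=\sum_{i=0}^TG_i\xi_i$, where
\[
G_i=A^\dagger(I-P)^{T-i}-1_{i\ge1}\,\Pi_{T,i}A^\dagger+\sum_{j=i+1}^T\Pi_{T,j}A^\dagger P(I-P)^{j-1-i}.
\]
By \eqref{eq:means}, \eqref{eq:contract} and Lemma~\ref{lem:impulse}, we have $\rms{G_i\xi}\le(\Gamma+2)\rho^{(T-i)/2}\norm\xi$ for each fixed $\xi\in\ran(A)$. The $G_i$ depend only on the row draws. The $\xi_i$ depend only on the column draws, and for $i\ge1$ they are martingale differences. The cross terms therefore vanish, and
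\[
\EE\norm{e_T}^2\le(\Gamma+2)^2\sum_{i=0}^T\rho^{T-i}\,\EE\norm{\xi_i}^2 .
\]
Let $R_i=\EE\norm{r_i}^2$. Then $R_{i-1}-R_i=\EE\ip{Pr_{i-1}}{r_{i-1}}$, so $R_i\le\rho^iR_0$. For $i\ge1$,
\[
\EE\norm{\xi_i}^2=\EE\ip{P(I-P)r_{i-1}}{r_{i-1}}\le\rho(R_{i-1}-R_i).
\]
Summation by parts yields
\[
\sum_{i=0}^T\rho^{T-i}\,\EE\norm{\xi_i}^2\le2\rho^TR_0+(1-\rho)\sum_{i=1}^{T-1}\rho^{T-i}R_i\le\bigl(2+(1-\rho)T\bigr)\rho^TR_0 .
\]
Thus \eqref{eq:K} holds with $K=2(\Gamma+2)^2\le(\Lambda/\pi+C\sqrt\Lambda)^2$.
\end{proof}

\subsection{Comparison of Error Bounds}\label{sec:compare}

Taking squared norms in \eqref{eq:track} and using \eqref{eq:means} gives
\[
\EE\norm{e_k}^2\le\gamma\,\EE\norm{e_{k-1}}^2+\frac\beta\alpha\,\mu\,\bar\gamma^k\frac{\norm{\br}^2}{\sigma^2}.
\]
This is the block form of the recursion in \cite{Du19}. The quantity $\mu\sum_{k=1}^T\gamma^{T-k}\bar\gamma^k$ is at most $2(1-\rho)T\rho^T$ if $\mu\le2\bar\mu$, and at most $2\rho^T$ otherwise. So the recursion proves \eqref{eq:K} with $K=3\beta/\alpha$. It already removes the factor $p$ and the halved exponent from \eqref{eq:NZZ}. What is new in Theorem~\ref{thm:upper} is the passage from $\beta/\alpha$ to its iterated logarithm, together with a bound that survives when $\alpha=0$.

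The scale $\norm{\br}^2/\sigma^2$ in \eqref{eq:K} cannot be replaced by $\norm{\xls}^2$. Take the columns $(1,0)$ and $(\varepsilon,\varepsilon)$ as separate blocks, a single row block, and $b=(1,0)$. Then $\norm{\xls}=1$, but $x_1=(0,1/(2\varepsilon))$ with probability $1/2$.

\section{Obtaining Matrices with Prescribed Blocks}\label{sec:realize}

The row and column projections come from the same matrix, so they might seem to constrain each other. The next proposition shows that they can be chosen independently, at the cost of one extra block on each side.

\begin{proposition}\label{prop:realize}
Let $U_1,\dots,U_S$ and $V_1,\dots,V_S$ be nonzero subspaces of $X=\RR^D$, with repetitions allowed.
\begin{enumerate}
\item[(a)] For every $G\succeq I$ there is a matrix $Y$ with at most $(S+1)D$ rows such that $Y^*Y=G$. It has an $(S+1,\frac1{2S},\norm G)$ row paving whose blocks have row spaces $U_1,\dots,U_S,X$.
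\item[(b)] There is a matrix $A$ with $n,d\le(S+1)D$ whose nonzero singular values all equal one, and which has $(S+1,\frac1{2S},1)$ row and column pavings with the following property. Under isometric identifications of $\ran(A)$ and $\ran(A^*)$ with $X$, the map $A^\dagger$ is the identity, the row blocks span $U_1,\dots,U_S,X$, and the column blocks span $V_1,\dots,V_S,X$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let the columns of $O_i$ be an orthonormal basis of $U_i$. For (a), stack the blocks $(2S)^{-1/2}O_i^*$ and the block $(G-\frac1{2S}\sum_iO_iO_i^*)^{1/2}$. The matrix under the square root lies between $I/2$ and $G$.

For (b), apply (a) with $G=I$ to the two lists, obtaining $Y$ and $Y'$. Set $A=YY'^*$. Identify $X$ with $\ran(A)$ through $Y$, and with $\ran(A^*)$ through $Y'$.
\end{proof}

We call the block that spans $X$ the \emph{last block}. If $S$ is much larger than $T$, it is unlikely to be drawn.

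\section{A Matching Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every sufficiently large $N$ there are a matrix $A$ whose nonzero singular values all equal one, a nonzero $b\in\ran(A)$, row and column pavings, and a time $T$, such that $n$, $d$, $\beta/\alpha$, $\bar\beta/\bar\alpha$ and $T$ are all at most $N$, and
\[
\norm{x_T-\xls}\ge\Bigl(\frac1\pi-o(1)\Bigr)\ln\ln N\cdot\norm{\xls}
\]
with probability $1-o(1)$ as $N\to\infty$.
\end{theorem}

In the construction, column steps remove the components of $f_k$ along orthonormal vectors $v_1,\dots,v_L$, one time scale after another. Between two removals, row steps measure $e_k-f_k$ along a vector $u_l$ from a second orthonormal system. They store almost half of the measured energy in directions that are not visited again. The stored values form a triangular truncation of the matrix $(\ip{u_l}{v_m})$ applied to a fixed vector. The column steps also pass almost half of the energy they remove to a new copy of the construction, which gains the last factor of two.

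\subsection{The construction}

Let $L$ be a large integer and put
\[
h=\lceil\ln L\rceil,\quad M=hL,\quad \eta=1/L,\quad B=L^4,\quad T=B^{4M},\quad J=T^3,\quad S=T^4 .
\]
We will need the number
\[
\theta=\eta(1-\eta)\sum_{t=0}^{L^2-1}(1-\eta)^{2t}=\frac{1-\eta}{2-\eta}\bigl(1-(1-\eta)^{2L^2}\bigr)=\frac12-o(1).
\]

Choose two orthonormal systems $u_1,\dots,u_L$ and $v_1,\dots,v_L$ in $\RR^{2L}$ with
\[
\ip{u_l}{v_m}=\frac1{\pi(m-l+\frac12)} .
\]
They exist because the functions $(\cos2l\pi t,\sin2l\pi t)$ and $(\sin(2m+1)\pi t,-\cos(2m+1)\pi t)$ in $L^2([0,1];\RR^2)$ have these inner products. Define
\[
w_l=L^{-1/2}\sum_{m\ge l}v_m,\qquad w=w_1,\qquad\varphi_l=\ip{u_l}{w_l}.
\]
We have $\sum_{t=0}^{k-1}(t+\frac12)^{-1}\ge1+\ln k$ and $L!\ge(L/\mathrm e)^L$. By convexity,
\begin{equation}\label{eq:hilbert}
\sum_{l=1}^L\varphi_l^2\ge\frac1{\pi^2L}\sum_{k=1}^L(1+\ln k)^2\ge\frac{(\ln L)^2}{\pi^2}.
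\end{equation}

Let $H=\RR^{2L}\oplus\RR\omega$, where $\omega$ is a further unit vector. Let $\chi_1,\dots,\chi_J$ be the standard basis of $\RR^J$, and set
\[
Z_0=\RR,\qquad Z_{a+1}=Z_a\otimes\RR^J,\qquad X=\bigoplus_{a=0}^hH\otimes Z_a .
\]
We identify $H$ with $H\otimes Z_0$. For $g\in X$ and a unit vector $y\in H$, define $g[y,a]\in Z_a$ by requiring that $y\otimes g[y,a]$ be the projection of $g$ onto $y\otimes Z_a$.

A \emph{type} is an integer $i=aL+l$ with $0\le a<h$ and $1\le l\le L$. Below, $a$ and $l$ always refer to the type $i$ under discussion, and we call $a$ its \emph{generation}. A \emph{label} is an integer $j\in\{1,\dots,J\}$. For each type and label define
\begin{align*}
U_{i,j}&=\bigl\{\sqrt\eta\;u_l\otimes\zeta+\sqrt{1-\eta}\;\omega\otimes\zeta\otimes\chi_j:\ \zeta\in Z_a\bigr\},\\
V_{i,j}&=\bigl\{\sqrt\eta\;v_l\otimes\zeta+\sqrt{1-\eta}\;w\otimes\zeta\otimes\chi_j:\ \zeta\in Z_a\bigr\}.
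\end{align*}
The row list contains $T/B^{4i-3}$ copies of each $U_{i,j}$. The column list contains $T/B^{4i-1}$ copies of each $V_{i,j}$. Both lists are filled up to length $S$ with copies of the line $\omega\otimes Z_0$, which we call \emph{idle}. Let $A$ be the matrix from Proposition~\ref{prop:realize}(b), and let $b$ correspond to $w$. Then
\[
e_0=f_0=w,\qquad f_k=(I-P_k)f_{k-1},\qquad\norm{\xls}=1 .
\]

\subsection{Analysis of the construction}

The \emph{row window} of type $i$ is the time interval $(B^{4i-4},B^{4i-2}]$, and its \emph{column window} is $(B^{4i-2},B^{4i}]$. Call the sequence of $T$ row draws \emph{regular} if the following hold:
\begin{enumerate}
\item[(i)] the last block is never drawn;
\item[(ii)] no label is drawn twice;
\item[(iii)] no type is drawn before its row window, and each type is drawn at least $L^2$ times within it.
\end{enumerate}
Regular column draws are defined in the same way, using column windows.

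Each sequence is regular with probability $1-o(1)$. Indeed, (i) fails with probability at most $T/S$. Given (i), the draws are independent and uniform on the list, so (ii) fails with probability at most $T^2/J$. A given type appears before its window with probability at most $1/B$. Its count within the window is binomial with mean $B-1/B$, so by Chebyshev's inequality it is below $L^2$ with probability $O(1/B)$. Finally, $M/B\to0$.

We analyze the row steps first, for a general input sequence.

\begin{lemma}\label{lem:rows}
Let $L$ be large and let the row draws be regular. Let $e_k$ solve \eqref{eq:track} with $f_0=w$, where every $f_k$ is orthogonal to all the spaces $\omega\otimes Z_a$. Suppose that for each type $i$ there is $\psi_i\in Z_a$ with $\norm{f_k[u_l,a]-\psi_i}\le1/B$ throughout the row window of $i$. Then
\[
\norm{e_T}\ge\Bigl(\theta\sum_{i=1}^M\norm{\psi_i}^2\Bigr)^{1/2}-2 .
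\]
\end{lemma}

\begin{proof}
Recall that $e_k=e_{k-1}-Q_k(e_{k-1}-f_k)$. We claim that idle draws have no effect, and that a draw of $U_{i,j}$ gives
\begin{equation}\label{eq:rowstep}
e_k=e_{k-1}-\eta\,u_l\otimes c-\sqrt{\eta(1-\eta)}\;\omega\otimes c\otimes\chi_j,\qquad c=(e_{k-1}-f_k)[u_l,a].
\end{equation}
Call the last term a \emph{deposit}. By induction, the component of $e_{k-1}$ in $\bigoplus_a\omega\otimes Z_a$ is the sum of the earlier deposits, and these end in labels other than $j$. So $e_{k-1}-f_k$ is orthogonal to the idle line and to $\omega\otimes Z_a\otimes\chi_j$, which proves the claim. The deposits are mutually orthogonal, so $\norm{e_T}^2$ is at least the sum of their squared norms.

By \eqref{eq:rowstep}, only draws of type $i$ change $e_k[u_l,a]$. At the start of the row window of $i$, this coefficient therefore still equals $w[u_l,a]$. Each draw of type $i$ replaces it by the convex combination of itself and $f_k[u_l,a]$ with weights $1-\eta$ and $\eta$. After $t$ such draws in the window, it is within $1/B$ of $\psi_i+(1-\eta)^t(w[u_l,a]-\psi_i)$. At the next draw in the window,
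\[
\bigl\|c-(1-\eta)^t(w[u_l,a]-\psi_i)\bigr\|\le2/B .
\]
Keep the first $L^2$ deposits of each type and apply Minkowski's inequality:
\[
\norm{e_T}\ge\Bigl(\theta\sum_i\norm{w[u_l,a]-\psi_i}^2\Bigr)^{1/2}-\frac{2L\sqrt M}B .
\]
The last term is at most one, and $\sum_i\norm{w[u_l,a]}^2\le1$. A second use of Minkowski's inequality finishes the proof.
\end{proof}

The column steps supply a suitable input.

\begin{lemma}\label{lem:cols}
Let $L$ be large and let the column draws be regular. Then every $f_k$ is orthogonal to all the spaces $\omega\otimes Z_a$. Moreover, there are $\zeta_a\in Z_a$ with $\norm{\zeta_a}^2\ge\theta^a$ such that $\norm{f_k[u_l,a]-\varphi_l\zeta_a}\le1/B$ throughout the row window of each type $i$.
\end{lemma}

\begin{proof}
By induction, $f_{k-1}$ has no component along $\omega$ and involves only labels that have already been drawn. Idle draws therefore have no effect, and a draw of $V_{i,j}$ gives
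\begin{equation}\label{eq:colstep}
f_k=f_{k-1}-\eta\,v_l\otimes c-\sqrt{\eta(1-\eta)}\;w\otimes c\otimes\chi_j,\qquad c=f_{k-1}[v_l,a].
\end{equation}
Define a comparison sequence $\hat f_k$ with the same start and the same projections, except that at the end of the column window of each type $i$ we delete its component in $v_l\otimes Z_a$. Each draw acts on $\hat f$ as in \eqref{eq:colstep}, and $\|\hat f_k\|\le1$.

The coefficient $\hat f[v_l,a]$ can be changed only by draws of type $i$, which multiply it by $1-\eta$, and by draws from generation $a-1$. By induction on $i$, it stays zero after its deletion, and later draws of type $i$ have no effect on $\hat f$. By (iii), type $i$ is not drawn before its window. Hence $\hat f$ is constant on row windows, and in the column window of $i$ it is moved only by type $i$.

Suppose that $\hat f[v_l,a]=c$ at the start of this column window. There are at least $L^2$ draws of type $i$ in it. They add mutually orthogonal vectors to $w\otimes Z_{a+1}$, with total squared norm at least $\theta\norm c^2$. By (ii), these are also orthogonal to the vectors added by other types. The deleted remainder has norm at most $(1-\eta)^{L^2}\le\mathrm e^{-L}$.

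When generation $a$ begins, the component of $\hat f$ in $H\otimes Z_a$ therefore has the form $w\otimes\zeta_a$, with $\zeta_0=1$. Each of the $L$ types in this generation starts from $c=L^{-1/2}\zeta_a$, so $\norm{\zeta_{a+1}}^2\ge\theta\norm{\zeta_a}^2$. During the row window of type $i$, the component in $H\otimes Z_a$ is $w_l\otimes\zeta_a$, and so $\hat f_k[u_l,a]=\varphi_l\zeta_a$. Since projections are contractions and there are $M$ deletions, $\|f_k-\hat f_k\|\le M\mathrm e^{-L}\le1/B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that both sequences of draws are regular. Lemma~\ref{lem:cols} allows us to apply Lemma~\ref{lem:rows} with $\psi_i=\varphi_l\zeta_a$. By \eqref{eq:hilbert},
\[
\norm{e_T}\ge\Bigl(\sum_{a=1}^h\theta^a\Bigr)^{1/2}\frac{\ln L}\pi-2=(1-o(1))\frac{\ln L}\pi ,
\]
because $\theta\to1/2$ and $h\to\infty$.

The dimension of $X$ is at most $(2L+1)(h+1)J^h$, and both paving ratios equal $2S$. So every parameter listed in the theorem has logarithm $O(h\ln T)=O(L\ln^3L)$. Given a large $N$, take $L=\lfloor\ln N/(\ln\ln N)^4\rfloor$. Then all the parameters are at most $N$, and $\ln L=(1-o(1))\ln\ln N$.
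\end{proof}

In this example $\norm{\br}/\sigma=\norm{\xls}$, and $p$ and $\rank A$ are at most $n$. Also $(1+(1-\rho)T)\rho^T\le1$ always holds. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore give our main result.

\begin{corollary}\label{cor:main}
Fix one of the quantities $p$, $\beta/\alpha$, $\rank A$ and $T$. Let $K(N)$ be the smallest constant such that \eqref{eq:K} holds for all $A$, $b$, pavings and $T$ for which this quantity is at most $N$. Then
\[
\lim_{N\to\infty}\frac{K(N)}{(\ln\ln N)^2}=\frac1{\pi^2}.
\]
\end{corollary}

\subsection{Standardized matrices, full rank and cyclic order}

The matrix in Theorem~\ref{thm:lower} has unequal row norms and is rank deficient. Either feature can be removed.

\begin{remark}\label{rem:std}
The rows $A_i$ of that matrix have norm at most one. Put $t_i=(2-\norm{A_i}^2)^{1/2}$ and form $A\oplus\operatorname{diag}(t_1,\dots,t_n)$, with right side $b\oplus0$. Place the $i$th new row in the block of $A_i$, and place the new columns in the last column block. Now replace $A_i$ and the $i$th new row by their sum and difference divided by $\sqrt2$, and do the same to the right side. This orthogonal change acts within row blocks, so the iterates $x_k$ are the old ones padded with zeros. The new matrix has unit rows, its nonzero singular values lie in $[1,\sqrt2]$, and its parameters are at most $2N$. The growth in Theorem~\ref{thm:lower} therefore also occurs for row-standardized matrices with condition number at most $\sqrt2$.
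\end{remark}

\begin{proposition}\label{prop:full}
For every sufficiently large $N$ there are a consistent system of full column rank with $\sigma=\norm b=\norm{\xls}=1$, a row paving, a partition of the columns into two blocks, and a time $T$, such that $n,d,\beta/\alpha,T\le N$ and, with probability $1-o(1)$,
\[
\norm{x_T-\xls}\ge\Bigl(\frac1{\pi\sqrt2}-o(1)\Bigr)\ln\ln N .
\]
\end{proposition}

\begin{proof}
Use the space $X$ and the row list above, but with $h=1$. Complete $v_1,\dots,v_L$ to an orthonormal basis of $\RR^{2L}$ by vectors $v_1',\dots,v_L'$. As the coordinate basis of $X$, take an orthonormal basis containing the vectors $s_m^\pm=(v_m'\pm v_m)/\sqrt2$. Let $G$ have eigenvalue $2B^{4m-1}-1$ on $v_m'$, and eigenvalue one on the orthogonal complement of the $v_m'$. Let $A$ be the matrix from Proposition~\ref{prop:realize}(a), and let $b=Aw$. The coordinates $s_m^+$ form one column block, and all the others form the second.

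A column step minimizes $\ip{Gf}f$ over the coordinates in the chosen block. Coordinates outside $\RR^{2L}$ stay zero. On the plane spanned by $s_m^\pm$, the matrix $G$ is a multiple of
\[
\begin{pmatrix}1&c_m\\c_m&1\end{pmatrix},\qquad c_m=1-B^{-(4m-1)},
\]
so a step replaces one coordinate by $-c_m$ times the other. These two coordinates start at $(1,-1)/\sqrt{2L}$. If the column block changes $\nu_k$ times during the first $k\ge1$ steps, they become
\[
(c_m^{\nu_k+1},-c_m^{\nu_k})/\sqrt{2L}\qquad\text{or}\qquad(c_m^{\nu_k},-c_m^{\nu_k+1})/\sqrt{2L}.
\]
The variable $\nu_k$ is binomial with parameters $k-1$ and $1/2$. With probability $1-o(1)$, we have $\nu_k\ge k/4$ at all the times $k=B^{4l-4}$ with $2\le l\le L$.

On this event, let $k$ lie in the row window of type $l$. For $m<l$ we have $c_m^{\nu_k}\le\mathrm e^{-B/4}\le1/B$. For $m\ge l$ we have $1-c_m^{\nu_k+1}\le k(1-c_m)\le1/B$. Thus $\norm{f_k-w_l}\le1/B$. If the row draws are regular, Lemma~\ref{lem:rows} with $\psi_l=\varphi_l$ and \eqref{eq:hilbert} give $\norm{e_T}\ge\sqrt\theta\,(\ln L)/\pi-2$. Since $\beta/\alpha=2S\norm G\le4T^5$, we can choose $L$ as before.
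\end{proof}

The random order is essential to Theorem~\ref{thm:upper}. In cyclic order the error can grow linearly in $p$, even when the rank is two and $\alpha=\beta$.

\begin{proposition}\label{prop:cyclic}
Let $p\ge3$, $\vartheta=\pi/p$ and $A_{ij}=\frac2p\sin((i-j)\vartheta)$ for $1\le i,j\le p$. Use blocks of size one, with $\tau_k=\upsilon_k\equiv k\pmod p$. Both nonzero singular values of $A$ equal one, and there is a unit vector $b\in\ran(A)$ for which
\[
\norm{x_k-\xls}^2=(1+k^2\tan^2\vartheta)\cos^{2k}\vartheta .
\]
At $k=\lfloor\vartheta^{-2}\rfloor$ the error is $(1+o(1))\,p/(\pi\sqrt{\mathrm e})$ as $p\to\infty$.
\end{proposition}

\begin{proof}
Let $g_k=(\cos k\vartheta,\sin k\vartheta)$ and $g_k^\perp=(-\sin k\vartheta,\cos k\vartheta)$. Then $A=YY'^*$, where $Y$ and $Y'$ have rows $\sqrt{2/p}\,g_i$ and $\sqrt{2/p}\,g_j^\perp$. Both factors have orthonormal columns. Identify the two ranges with $\RR^2$ as in Proposition~\ref{prop:realize}, and take $b=Yg_0$. The column steps give $f_k=(\cos^k\vartheta)\,g_k$. By \eqref{eq:track}, $e_k=f_k-c_kg_k^\perp$, where $c_0=0$ and $c_k=c_{k-1}\cos\vartheta+\cos^{k-1}\vartheta\sin\vartheta$. Hence $c_k=k\cos^{k-1}\vartheta\sin\vartheta$.
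\end{proof}

\section{Summary of Bounds}\label{sec:summary}

\begin{description}
\item[Well-conditioned row pavings:] If $\beta/\alpha$ is bounded, then \eqref{eq:K} holds with a bounded $K$. The identity matrix attains it with $K=1$ for every $T$.
\item[Large dynamic range:] Suppose that the squared row norms vary by a factor $a_r$, and that a paving of the standardized matrix is used, as proposed in \cite{NZZ15}. Then $\beta/\alpha=O(a_r)$, so $K=O((\ln\ln a_r)^2)$ for large $a_r$. The rate $\gamma$ may still depend on $a_r$.
\item[Singular row blocks:] If $\alpha=0$, Theorem~\ref{thm:upper} still applies, with $N=\max\{16,\min\{p,\rank A\}\}$.
\item[Limits on further improvement:] The order $(\ln\ln N)^2$ is necessary for matrices with condition number one, for row-standardized matrices, and for matrices of full column rank. The constant $\pi^{-2}$ is sharp in the first two classes.
\end{description}

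\section{Related Work and Discussion}\label{sec:related}

The auxiliary column iteration goes back to Popa \cite{Pop98}. It was randomized in \cite{ZF13}, and \cite{NZZ15} combined it with the pavings of \cite{NT14}. Dumitrescu \cite{Dum15} observed that REK consists of coordinate descent followed by a Kaczmarz step. Our recursion \eqref{eq:track} is the block form of this observation. The same structure appears in the extended Gauss--Seidel method of Ma, Needell and Ramdas \cite{MNR15}, particularly in Du's formulation \cite{Du19}.

Du's analysis of the single-row methods is the closest precedent for \eqref{eq:K}. Chen and Huang \cite{CH20} also give a refined upper estimate for the double block method. We have not compared their constants with ours, but Theorem~\ref{thm:lower} limits every estimate of the form \eqref{eq:K}. Du, Si and Sun \cite{DSS20} avoid lower paving bounds by changing the algorithm, replacing each block projection by an average of single projections. Gan and Wu \cite{GW26} study the double block method when both $A$ and $b$ are noisy. We know of no earlier example in which the mean square error of \eqref{eq:alg} exceeds $\norm{\br}^2/\sigma^2$ by an unbounded factor.

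Several of our tools are classical. Kwapie\'n and Pe\l czy\'nski \cite{KP70} showed that triangular truncation of $L\times L$ matrices has norm of order $\ln L$, with a Hilbert-type matrix as the example. The constant $1/\pi$ is due to Angelos, Cowen and Narayan \cite{ACN92}, and the kernel in Lemma~\ref{lem:trunc} is Landau's \cite{Lan13}. In Lemma~\ref{lem:forget}, the bound involving $p$ uses a potential from Nesterov's analysis of random coordinate descent \cite{Nes12}. The bound involving the rank follows the dimension-dependent estimate for random projections of Evron et al.\ \cite{EMWSS22}. Our contribution is the reduction of the double block iteration to triangular truncation in both directions, without loss in the leading constant.

The lower bounds are asymptotic, and the matrices in Theorem~\ref{thm:lower} are far too large for numerical experiments. They show what a general theorem can say, and do not suggest an instability of the randomized method at practical sizes. The growth also occurs at a time when $(1-\rho)T$ is small. We have not shown that the iterated logarithm is needed when $(1-\rho)T$ is large. For matrices of full column rank, our results place the leading constant in $K$ between $1/(2\pi^2)$ and $1/\pi^2$, and its value remains open. Finally, the conditioning of the blocks still affects the cost and the accuracy of applying their pseudoinverses, which we have not studied.

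\appendix
\section{Proof of intermediate results}

\begin{proof}[Proof of Lemma~\ref{lem:forget}]
Let $m_t=\EE\norm{\Pi_{t+1,2}Q_1y}^2$ for $t\ge0$. The left side of the lemma is $m_{s-k}$, and $m_t$ is nonincreasing. It is therefore enough to show that $\sum_{t\ge0}m_t\le\min\{p,\rank A\}\norm y^2$.

For the rank, use the Frobenius norm of operators on $\ran(A^*)$. Since $Q_1$ is an orthogonal projection,
\[
\norm{\Pi_{t+1,2}Q_1}_F^2=\norm{\Pi_{t+1,2}}_F^2-\norm{\Pi_{t+1,1}}_F^2 .
\]
The products $\Pi_{t+1,2}$ and $\Pi_{t,1}$ have the same distribution. Hence
\[
m_t\le\bigl(\EE\norm{\Pi_{t,1}}_F^2-\EE\norm{\Pi_{t+1,1}}_F^2\bigr)\norm y^2,
\]
and the sum telescopes to at most $(\rank A)\norm y^2$.

For the number of blocks, condition on $Q_1$ and let $g_t=\Pi_{t+1,2}Q_1y$. We maintain a decomposition $g_t=\sum_\upsilon g^{(\upsilon)}$, with $g^{(\upsilon)}$ in the row space of block $\upsilon$. Initially the only nonzero part is $g^{(\upsilon_1)}=g_0$. When block $\upsilon$ is drawn, we subtract $A_\upsilon^\dagger A_\upsilon g_t$ from $g^{(\upsilon)}$. The potential
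\[
\Phi_t=\norm{g_t}^2+\sum_\upsilon\|g^{(\upsilon)}\|^2
\]
then changes by exactly $-2\ip{g^{(\upsilon)}}{g_t}$. The average of this change over $\upsilon$ is $-2\norm{g_t}^2/p$. Since $\Phi_t\ge0$ and $\Phi_0=2\norm{g_0}^2\le2\norm y^2$, we obtain $\sum_t\EE\norm{g_t}^2\le p\norm y^2$.
\end{proof}

\end{document}
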